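\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Property}
\newtheorem*{prop}{Proposition}
\newtheorem{rem}{Remark}

\def\ab{{\bf a}}
\def\bb{{\bf b}}
\def\xb{{\bf x}}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\knn{{\rm knn}}
\def\betab{\boldsymbol{\beta}}
\def\lambdab{\boldsymbol{\lambda}}

\title{A Short Proof of Consistency for\\ Balanced $k$-Nearest Neighbor Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Balanced $k$-nearest neighbor imputation treats item nonresponse by drawing donors with a balanced sampling algorithm. Hasler and Till\'e showed under seven assumptions that the resulting total estimator is consistent. A shorter proof is given here. Their assumption of exact balance turns out to make the algorithm draw the donors independently and uniformly. Two nonrespondents therefore rarely share a donor, and the imputation error is bounded by expanding a single square. The argument holds for any number of neighbors and gives a mean square error of order $1/n$ for the estimated mean. It also shows that the assumption on the imputation variance can be removed.
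\end{abstract}

\section{Introduction}

Most surveys contain unanswered items. Hot-deck imputation fills each gap with the answer of another sampled unit, the \emph{donor} \citep[see][]{and:lit:10}. When donors are drawn at random, the estimators acquire an \emph{imputation variance}. \citet{cha:dev:haz:11} reduced this variance by selecting imputed residuals with the cube method of \citet{dev:til:04}, and \citet{cha:dop:16} proved mean square consistency for an exactly balanced version of that procedure. \citet{has:til:15} combined balanced sampling with calibration and neighborhoods to obtain balanced $k$-nearest neighbor imputation (b$k$NNI), which \citet{eus:val:til:24} extended to several incomplete variables.

The main asymptotic result on b$k$NNI is the consistency of the imputed total \citep[Proposition of Section~6.5]{has:til:15}. The original proof, the only one known to us, rests on an unbiasedness property and four lemmas. It splits the variance of the imputation error into a model variance and an imputation variance. To bound the latter, it assumes that an approximation formula based on \citet{dev:til:05} is exact, and it treats the regression residuals in this formula as bounded.

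In this paper, the decomposition, the approximation formula and the regression are all avoided. The new observation is that, under the original assumptions, the donors are independent. The probability that two nonrespondents share a donor is then explicit, and nothing else about the joint distribution of the donors matters.

The remaining ingredients are known. Expressing a mean square error through the repeated use of donors is standard; see \citet{che:sha:00}, \citet{kim:ful:04} and \citet[Equation~(3)]{kim:ful:bel:11}. The cancellation of the linear part of the model, the counting of common neighbors and the classical bound on the sampling error all appear in \citet{has:til:15}. None of these results is invoked: the proof uses only the definition of the method.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:method} recalls the method. The assumptions and results are stated in Section~\ref{sec:properties} and discussed in Section~\ref{sec:conclusion}. The Appendix contains the proofs.

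\section{Notation and nonresponse framework}\label{sec:notation}

Each unit $i$ of a population $U=\{1,\ldots,N\}$ carries a value $y_i$ and a nonrandom vector $\xb_i$ of $Q$ auxiliary variables, one of which equals~1. A sample $S$ of size $n$ is selected with inclusion probabilities $\pi_i$ and $\pi_{ij}$, and $d_i=1/\pi_i$. It splits into a set $S_r$ of respondents and a set $S_m$ of $n_m$ nonrespondents. The donor of $j\in S_m$ is written $\delta(j)\in S_r$. The total, its complete response estimator \citep{hor:tho:52} and its imputed estimator are
\[
Y=\sum_{i\in U}y_i,\qquad
\widehat Y=\sum_{i\in S}d_iy_i,\qquad
\widehat Y_I=\sum_{i\in S_r}d_iy_i+\sum_{j\in S_m}d_jy_{\delta(j)}.
\]
On expectations, variances and probabilities, the subscripts $m$, $p$ and $I$ refer to the model, to the sampling design, and to the selection of the donors given $(S,S_r)$. The symbol $\E$ alone denotes the expectation over all sources of randomness, nonresponse included.

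\section{Balanced $k$-nearest neighbor imputation method}\label{sec:method}

\subsection{Imputation probabilities}

Let $\knn(j)$ be the set of the $k$ respondents nearest to $j\in S_m$ in terms of the auxiliary variables, ties being broken without reference to the $y_i$. Algorithm~1 of \citet{has:til:15} computes the probabilities $\psi_{ij}=\Pr_I\{\delta(j)=i\}$. It starts from the uniform distribution on each $\knn(j)$, and then alternately multiplies by the exponential of a linear function of $\xb_i$ and renormalizes. Its output is thus zero outside $\knn(j)$ and, for some vector $\lambdab$,
\begin{equation}\label{eq:psi}
\psi_{ij}=\frac{\exp(\lambdab^\top\xb_i)}{\sum_{h\in\knn(j)}\exp(\lambdab^\top\xb_h)},\qquad i\in\knn(j).
\end{equation}
These probabilities are constructed to solve the calibration equation
\begin{equation}\label{eq:calibration}
\sum_{j\in S_m}d_j\sum_{i\in S_r}\psi_{ij}\xb_i=\sum_{j\in S_m}d_j\xb_j,
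\end{equation}
which is taken to hold exactly, as in the original analysis.

\subsection{Selection of the donors}\label{sec:selection}

The donors are drawn by the stratified cube algorithm of \citet{has:til:14}, with one stratum for each nonrespondent. Only its first step is needed here. This step goes back to \citet{cha:09} and is also described in \citet[Sections~4 and~5]{jau:eus:til:21}. It runs a \emph{flight phase} independently in each stratum. For stratum $j$, this is a random walk with centered steps that starts at $(\psi_{ij})_{i\in\knn(j)}$ and stops at a vertex of the polytope
\[
P_j=\Big\{\ab\in[0,1]^{\knn(j)}:\ \sum_{i}a_i\xb_i=\sum_{i}\psi_{ij}\xb_i\Big\}.
\]
A coordinate that reaches 0 or 1 is final, and $a_i=1$ means that $\delta(j)=i$. The later steps of the algorithm only round the coordinates that are still fractional.

\section{Properties of the imputed total estimator}\label{sec:properties}

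\subsection{Assumptions}

A sequence of populations with $n,N\to\infty$ is considered. The dimension $Q$ and the model parameters are fixed, whereas $k$ may vary freely. The $O(\cdot)$ terms are uniform over units and samples. The assumptions of \citet{has:til:15}, with their original numbering, are as follows.

\begin{itemize}
\item[(A1)] $\pi_{ij}-\pi_i\pi_j=O(n/N^2)$ for $i\neq j$.
\item[(A2)] $d_i=O(N/n)$.
\item[(A3)] The values are missing at random.
\item[(A4)] $y_i=\betab^\top\xb_i+\varepsilon_i$, where the errors $\varepsilon_i$ are centered and uncorrelated, with common variance $\sigma^2<\infty$.
\item[(A5)] Balance is exact: $\xb_{\delta(j)}=\sum_{i\in S_r}\psi_{ij}\xb_i$ for every $j\in S_m$.
\item[(A6)] The imputation variance equals its approximation:
\[
\Var_I(\widehat Y_I)=\min_{\bb}\sum_{j\in S_m}\sum_{i\in S_r}c_{ij}d_j^2(y_i-\bb^\top\xb_i)^2,
\]
where $c_{ij}=\psi_{ij}(1-\psi_{ij})\,n_mk/(n_mk-Q)$ and $n_mk>Q$ if $S_m\neq\emptyset$.
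\item[(A7)] $\#\{i\in S_r:\psi_{ij}\psi_{i\ell}>0\}=O(k^2/n_m)$ for distinct $j,\ell\in S_m$.
\end{itemize}

Two conventions implicit in the original proof are kept. First, the design is noninformative. Together with (A3), and because the donors are selected without using the $y_i$, this means that conditioning on $(S,S_r,\delta)$ does not alter the distribution of the errors. Second, the variable of interest has a bounded mean square:
\begin{equation}\label{eq:moment}
\frac1N\sum_{i\in U}\E_m(y_i^2)=O(1).
\end{equation}

\begin{rem}
Condition~\eqref{eq:moment} is not a new restriction. Lemma~1 of \citet{has:til:15} uses the boundedness of $N^{-1}\sum_i y_i^2$. Even boundedness in probability implies~\eqref{eq:moment}, since the nonrandom numbers $(\betab^\top\xb_i)^2$ are at most $2y_i^2+2\varepsilon_i^2$. Some such condition is needed even with full response. Indeed, if $\betab^\top\xb_i$ equals $N$ for one unit and $0$ for the others, then $|\widehat Y-Y|/N\to1$ in probability under simple random sampling with $n=N/2$.
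\end{rem}

\subsection{Shared donors}

\begin{thm}\label{thm:donors}
Under (A5), and given $(S,S_r)$, the donors $\delta(j)$ are independent and each is uniform on $\knn(j)$. If (A7) also holds, then for distinct $j,\ell\in S_m$,
\begin{equation}\label{eq:shared}
\Pr_I\{\delta(j)=\delta(\ell)\}=\frac{\#\{\knn(j)\cap\knn(\ell)\}}{k^2}=O\Big(\frac1{n_m}\Big).
\end{equation}
\end{thm}

See the Appendix for the proof. On average, a nonrespondent thus shares its donor with a bounded number of other nonrespondents.

\subsection{Consistency of the total estimator}

\begin{prop}
Under (A1) to (A5) and (A7), b$k$NNI satisfies
\[
\E\bigg[\Big(\frac{\widehat Y_I-Y}{N}\Big)^2\bigg]=O\Big(\frac1n\Big).
\]
In particular, $(\widehat Y_I-Y)/N$ tends to $0$ in probability.
\end{prop}

This statement, proved in the Appendix, contains the Proposition of \citet{has:til:15}, where (A6) is assumed as well. That assumption becomes useful only if the algorithm selecting the donors is left unspecified.

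\begin{rem}\label{rem:other}
Under (A1) to (A7), the same conclusion holds for every procedure that draws donors with the probabilities $\psi_{ij}$ without using the $y_i$, whatever the dependence between the draws. The short deduction closes the Appendix. It is not needed for the Proposition.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The consistency of b$k$NNI has been reduced to two facts: balancing removes the linear part of the imputation error, and the remaining terms are correlated only when they share a donor. No variance approximation and no bound on the residuals are required. The proof also shows how strong the original assumption (A5) is, since it forces the neighbors of a nonrespondent to have identical auxiliary values. Like the original result, the Proposition does not address the case in which balance is only approximate.

\appendix

\section*{Proof of Property~\ref{thm:donors}}

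\begin{proof}
Fix $(S,S_r)$. By (A5), the vector $\xb_{\delta(j)}$ is not random. By~\eqref{eq:psi}, every unit of $\knn(j)$ is the donor with positive probability. Hence $\xb_i$ is constant on $\knn(j)$, and~\eqref{eq:psi} gives $\psi_{ij}=1/k$ there.

The equations defining $P_j$ then reduce to $\sum_ia_i=1$, so that $P_j$ is a simplex whose vertices are the unit vectors. The flight phase in stratum $j$ therefore determines $\delta(j)$. As the flight phases are independent, so are the donors. This gives the first equality in~\eqref{eq:shared}, and the second is (A7).
\end{proof}

\section*{Proof of the Proposition}

\begin{proof}
By (A5) and~\eqref{eq:calibration}, $\sum_{j\in S_m}d_j(\xb_{\delta(j)}-\xb_j)={\bf 0}$. Hence, by (A4),
\[
\widehat Y_I-\widehat Y=\sum_{j\in S_m}d_j(\varepsilon_{\delta(j)}-\varepsilon_j).
\]
Expand the square. The errors are uncorrelated and no donor lies in $S_m$, so (A2) and~\eqref{eq:shared} give
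\begin{equation}\label{eq:imputation}
\begin{split}
\E_I\E_m\big[(\widehat Y_I-\widehat Y)^2\big]
&=2\sigma^2\sum_{j\in S_m}d_j^2+\sigma^2\sum_{\substack{j,\ell\in S_m\\ j\neq\ell}}d_jd_\ell\,\Pr_I\{\delta(j)=\delta(\ell)\}\\
&=O\Big(\frac{N^2}{n^2}\,n_m\Big)=O\Big(\frac{N^2}{n}\Big).
\end{split}
\end{equation}
For the sampling error, (A1), (A2) and $(\sum_i|y_i|)^2\le N\sum_iy_i^2$ give
\[
\E_p\big[(\widehat Y-Y)^2\big]
=\sum_{i\in U}(d_i-1)y_i^2+\sum_{\substack{i,j\in U\\ i\neq j}}(\pi_{ij}-\pi_i\pi_j)d_id_jy_iy_j
=O\Big(\frac Nn\Big)\sum_{i\in U}y_i^2,
\]
whose model expectation is $O(N^2/n)$ by~\eqref{eq:moment}. Since $(u+v)^2\le2u^2+2v^2$, it follows that $\E[(\widehat Y_I-Y)^2]=O(N^2/n)$. Markov's inequality yields the convergence in probability.
\end{proof}

\section*{Proof of Remark~\ref{rem:other}}

\begin{proof}
The sampling error is unchanged. For $T=\widehat Y_I-\widehat Y$, write $\E_I(T^2)=(\E_IT)^2+\Var_I(\widehat Y_I)$.

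Both (A5) and $\E_IT$ involve only the marginal distributions of the donors, which are uniform by the first paragraph of the proof of Property~\ref{thm:donors}. Thus $\E_IT$ may be computed with independent donors, for which \eqref{eq:shared} and~\eqref{eq:imputation} hold. Jensen's inequality gives $\E_m[(\E_IT)^2]=O(N^2/n)$.

Finally, take $\bb=\betab$ in (A6). Since $c_{ij}\le(Q+1)\psi_{ij}$,
\[
\E_m\Var_I(\widehat Y_I)\le(Q+1)\,\sigma^2\sum_{j\in S_m}d_j^2=O\Big(\frac{N^2}{n}\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andridge and Little(2010)]{and:lit:10}
Andridge, R.~R. and Little, R.~J.~A. (2010).
A review of hot deck imputation for survey non-response.
\emph{International Statistical Review}, 78:40--64.

\bibitem[Chauvet(2009)]{cha:09}
Chauvet, G. (2009).
Stratified balanced sampling.
\emph{Survey Methodology}, 35:115--119.

\bibitem[Chauvet et~al.(2011)]{cha:dev:haz:11}
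Chauvet, G., Deville, J.-C., and Haziza, D. (2011).
On balanced random imputation in surveys.
\emph{Biometrika}, 98:459--471.

\bibitem[Chauvet and Do~Paco(2016)]{cha:dop:16}
Chauvet, G. and Do~Paco, W. (2016).
Exact balanced random imputation for sample survey data.
arXiv:1608.04867.

\bibitem[Chen and Shao(2000)]{che:sha:00}
Chen, J. and Shao, J. (2000).
Nearest neighbor imputation for survey data.
\emph{Journal of Official Statistics}, 16:113--131.

\bibitem[Deville and Till\'e(2004)]{dev:til:04}
Deville, J.-C. and Till\'e, Y. (2004).
Efficient balanced sampling: The cube method.
\emph{Biometrika}, 91:893--912.

\bibitem[Deville and Till\'e(2005)]{dev:til:05}
Deville, J.-C. and Till\'e, Y. (2005).
Variance approximation under balanced sampling.
\emph{Journal of Statistical Planning and Inference}, 128:569--591.

\bibitem[Eustache et~al.(2024)]{eus:val:til:24}
Eustache, E., Vall\'ee, A.-A., and Till\'e, Y. (2024).
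Balanced donor imputation handling Swiss cheese nonresponse.
\emph{Statistica Sinica}, 34:637--655.

\bibitem[Hasler and Till\'e(2014)]{has:til:14}
Hasler, C. and Till\'e, Y. (2014).
Fast balanced sampling for highly stratified population.
\emph{Computational Statistics and Data Analysis}, 74:81--94.

\bibitem[Hasler and Till\'e(2015)]{has:til:15}
Hasler, C. and Till\'e, Y. (2015).
Balanced $k$-nearest neighbor imputation.
arXiv:1501.07622. All references are to this version.

\bibitem[Horvitz and Thompson(1952)]{hor:tho:52}
Horvitz, D.~G. and Thompson, D.~J. (1952).
A generalization of sampling without replacement from a finite universe.
\emph{Journal of the American Statistical Association}, 47:663--685.

\bibitem[Jauslin et~al.(2021)]{jau:eus:til:21}
Jauslin, R., Eustache, E., and Till\'e, Y. (2021).
Enhanced cube implementation for highly stratified population.
arXiv:2101.05568.

\bibitem[Kim and Fuller(2004)]{kim:ful:04}
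Kim, J.~K. and Fuller, W.~A. (2004).
Fractional hot deck imputation.
\emph{Biometrika}, 91:559--578.

\bibitem[Kim et~al.(2011)]{kim:ful:bel:11}
Kim, J.~K., Fuller, W.~A., and Bell, W.~R. (2011).
Variance estimation for nearest neighbor imputation for US Census long form data.
\emph{The Annals of Applied Statistics}, 5:824--842.

\end{thebibliography}

\end{document}
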